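\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=0.75]{geometry}
\newtheorem{teo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dU}{\frac{\delta U}{\delta m}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Central limit theorem over non-linear functionals of empirical measures: the sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Introduction}
Let $\mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}$ be the empirical measure of random vectors in $\R^d$, and let $\mu$ be its limit. This work determines how much H\"older regularity of the derivative of a functional $U$ is needed to guarantee that
\begin{equation}\label{purpose}
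\sqrt N\left(U(\mu_N)-U(\mu)\right)
\end{equation}
is asymptotically Gaussian.

Following Von Mises \cite{vM}, one expands $U$ to the first order and tries to prove that the remainder
$$R_N=\int_0^1\Big\la\mu_N-\mu,\ \dU\big(\mu+t(\mu_N-\mu),\cdot\big)-\dU(\mu,\cdot)\Big\ra dt$$
is $o(N^{-1/2})$ in probability. Here $\dU$ is the linear functional derivative. The difficulty is that the function integrated against $\mu_N-\mu$ depends on the sample. There are two standard ways around it.

The first one, due to Boos and Serfling \cite{BS} and Dudley \cite{Dudley}, is to take a supremum over a class containing this function. Suppose that the increments of $m\mapsto\dU(m,\cdot)$ are bounded in $C^s$ norm by the power $\gamma$ of the Wasserstein distance $W_\ell$. Then $R_N$ is controlled by $W_\ell^\gamma(\mu_N,\mu)$ times the norm of $\mu_N-\mu$ in the dual of $C^s$ (see \cite{FG,Kloeckner} for these two quantities). When $\mu$ is uniform on a cube, this bound is no better than $N^{-(s+\gamma)/d}$, so the method fails in high dimension. For instance, the recent limit theorems of Kono \cite{Kono} for optimal transport functionals rest on a Wasserstein bound for the remainder and concern $d\le3$.

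The second one uses the small influence of each observation. By a martingale decomposition, Jourdain and Tse \cite{JT} treated i.i.d.\ vectors when $m\mapsto\dU(m,x)$ is $W_\ell$-continuous at $\mu$ and H\"older continuous in total variation with exponent $\alpha>\frac12$. Flenghi and Jourdain \cite{FJ} kept this exponent in their extension to independent non-equidistributed vectors and to Markov chains. The same threshold appears in the leave-one-out condition $o(N^{-1/2})$ of Chen, Syrgkanis and Austern \cite{CSA}. These arguments do not depend on $d$. They use neither smoothness in $x$ nor any rate in the $W_\ell$-continuity.

In \cite{JT,FJ} the two methods are presented as alternatives. We ask what happens when $U$ has some regularity of each kind, but too little for either method. Assume that
$$\Big\|\dU(m,\cdot)-\dU(m',\cdot)\Big\|_{C^s}\le C\,\|m-m'\|_{TV}^{\alpha}\,W_\ell^\gamma(m,m').$$
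On a bounded set, the first method needs $\frac{s+\gamma}d>\frac12$ and the second one needs $\alpha+\frac\gamma\ell>\frac12$. We prove that \emph{the two exponents add up}: the central limit theorem holds for all such functionals if and only if
\begin{equation}\label{theta}
\theta:=\alpha+\frac\gamma\ell+\frac{s+\gamma}d>\frac12 .
\end{equation}
The threshold is the same for i.i.d.\ vectors, independent non-equidistributed vectors and Markov chains, and the linearization holds for any rapidly $\beta$-mixing sequence with a moment of order $q>\ell$. In particular, a $W_2$-Lipschitz derivative is enough in every dimension, although it only gives the exponent $\frac12$ in total variation. When $\theta<\frac12(1+\alpha+\frac\gamma\ell)$, we also show that $N^{-\theta}$ is the optimal order of the weak error $\E U(\mu_N)-U(\mu)$. This complements the expansions in powers of $\frac1N$ obtained by Chassagneux, Szpruch and Tse \cite{CST} for smoother functionals. We know of no earlier result in which the two exponents are combined.

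The proof splits the derivative, scale by scale, into two parts. The first part is smooth enough for the first method. The second part becomes stable enough for the second method once it is averaged over a resampling of the data.

The first section contains the notation, the statements and some examples. The second section contains the proofs of the three theorems.

\section{Main Results}
\subsection{Linearization}
\subsubsection{The linear functional derivative and weighted H\"older norms}
We fix $\ell\ge1$. Let $\mathcal P_\ell(\R^d)$ be the set of probability measures with a finite moment of order $\ell$, and let $B(\mu,r)$ denote its open balls for $W_\ell$. These balls are convex. For a signed measure $\tau$ we write $\la\tau,g\ra$ or $\tau(g)$ for $\int g\,d\tau$, and $\|\tau\|_p=\int(1+|x|^p)|\tau|(dx)$.

A function $\dU(m,\cdot)=O(1+|x|^\ell)$ is a linear functional derivative of $U:\mathcal P_\ell(\R^d)\to\R$ at $m$ if, for all $m'\in\mathcal P_\ell(\R^d)$, the map $t\mapsto U(m+t(m'-m))$ has right derivative $\la m'-m,\dU(m,\cdot)\ra$ at $0$. We always take $U$ and $\dU$ to be Borel. If the derivative exists on the segment $[m,m']$ with a uniform growth bound, then \cite[Theorem 2.3]{JT}
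\begin{equation}\label{ftc}
U(m')-U(m)=\int_0^1\Big\la m'-m,\dU\big(m+t(m'-m),\cdot\big)\Big\ra dt.
\end{equation}

Cut $[-1,1)^d$ into $2^d$ half-open unit cubes, and each shell $[-2^{n+1},2^{n+1})^d\setminus[-2^n,2^n)^d$, $n\ge0$, into $4^d-2^d$ half-open cubes of side $2^n$. This gives a partition $\mathcal A$ of $\R^d$. For $A=x_A+R_A[0,1)^d\in\mathcal A$ and $x\in A$, set $w(x)=R_A^\ell$. Then $w\ge1$ and $w$ is comparable to $1+|x|^\ell$. For $s\ge0$ define
$$\|g\|_{(s)}=\sup_{A\in\mathcal A}R_A^{-\ell/2}\,\|g(x_A+R_A\,\cdot)\|_{C^s([0,1)^d)}.$$
For $s>0$, the $C^s$ norm controls the derivatives up to order $k_s=\lceil s\rceil-1$ and the $(s-k_s)$-H\"older constants of those of order $k_s$. For $s=0$ we set $k_0=0$ and use the supremum norm, with no continuity requirement. Thus $\|g\|_{(0)}$ is comparable to $\sup_x|g(x)|/(1+|x|^{\ell/2})$, the norm used in \cite{FJ}.

Throughout, the exponents $\alpha,\gamma,s\ge0$ satisfy $0<\alpha+\gamma\le1$, $\theta$ is defined in \eqref{theta}, and
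$$a=\alpha+\frac\gamma\ell\in(0,1],\qquad D(m,m')=\|m-m'\|_\ell^\alpha\,W_\ell^\gamma(m,m').$$
We will use several times that $\min(1,u,v)\le u^\alpha v^\gamma$ for $u,v\ge0$.

\subsubsection{Statement of the theorem}
Let $\mu\in\mathcal P_\ell(\R^d)$. Our first two hypotheses on $U$ come from \cite{FJ}, whose numbering we keep.
\begin{itemize}
\item[\textbf{RU1}] $U$ has a linear functional derivative on some ball $B(\mu,r)$.
\item[\textbf{RU3}] $\big\|\dU(m,\cdot)-\dU(\mu,\cdot)\big\|_{(0)}\to0$ as $W_\ell(m,\mu)\to0$.
\item[\textbf{RU7}] $\exists C<\infty,\ \forall m,m'\in B(\mu,r)$,\quad $\big\|\dU(m,\cdot)-\dU(m',\cdot)\big\|_{(s)}\le C\,D(m,m')$.
\end{itemize}
Let $\nu_i$ be the law of $X_i$ and $\bar\nu_N=\frac1N\sum_{i=1}^N\nu_i$. Let $\beta(n)$ be the supremum over $k$ of the total variation distance between the law of $((X_i)_{i\le k},(X_i)_{i\ge k+n})$ and the product of its two marginals. Our hypotheses on the sequence are the following.
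\begin{itemize}
\item[\textbf{X1}] $\sup_i\E|X_i|^q<\infty$ for some $q>\ell$.
\item[\textbf{X2}] $\lim_{n\to\infty}n^k\beta(n)=0$ for every $k$.
\item[\textbf{X3}] $\sup_N\sqrt N\|\bar\nu_N-\mu\|_{\ell/2}<\infty$.
\end{itemize}

\begin{teo}[Linearization]\label{main}
Assume \textbf{RU1}, \textbf{RU3}, \textbf{RU7} and \textbf{X1--3}. If $\theta>\frac12$, then
$$\sqrt N\Big(U(\mu_N)-U(\mu)-\Big\la\mu_N-\mu,\dU(\mu,\cdot)\Big\ra\Big)\longrightarrow0\quad\text{in probability.}$$
\end{teo}

\begin{remark}
When $\gamma>0$, \textbf{RU3} follows from \textbf{RU7}. The hypothesis \textbf{RU6}, used for Markov chains in \cite{FJ}, implies \textbf{RU7} with $\gamma=s=0$ and $\alpha>\frac12$. On the other hand, \cite{JT,FJ} do not need a moment of order $q>\ell$, and for independent vectors they allow a faster growth in $x$ in the H\"older condition.
\end{remark}

\subsection{Independent Random Variables and Markov Chains}
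In this subsection we assume \textbf{RU1}, \textbf{RU3} and \textbf{RU7} with $\theta>\frac12$. We also assume that $f:=\dU(\mu,\cdot)$ is $O(1+|x|^{\ell/2})$.

\begin{cor}[CLT for independent r.v.]\label{indep}
Let the $X_i$ be independent and satisfy \textbf{X1}. If they have common law $\mu$, then \eqref{purpose} converges in distribution to $\mathcal N(0,\mathrm{Var}f(X_1))$.

Without equidistribution, suppose that $f$ is continuous $\mu$-a.e., that $\|\sqrt N(\bar\nu_N-\mu)-\sigma\|_\ell\to0$ for a signed measure $\sigma$, and that $\frac1N\sum_{i=1}^N\nu_i\otimes\nu_i\to\eta$ for $W_\ell$. Then \eqref{purpose} converges in distribution to $\mathcal N\big(\sigma(f),\mu(f^2)-\eta(f\otimes f)\big)$.
\end{cor}
\begin{proof}
Theorem \ref{main} applies, which settles the first case. In the second case, $\sqrt N\la\mu_N-\mu,f\ra$ has mean $\sqrt N\la\bar\nu_N-\mu,f\ra\to\sigma(f)$. Its variance $\bar\nu_N(f^2)-\frac1N\sum_i\nu_i(f)^2$ tends to $\mu(f^2)-\eta(f\otimes f)$, because $f^2$ and $f\otimes f$ are a.e.\ continuous with growth of order $\ell$. Lindeberg's condition follows from \textbf{X1}.
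\end{proof}

For a Markov kernel $P$ we use the following conditions of \cite{FJ}.
\begin{itemize}
\item[\textbf{L1}] $PV\le\gamma_0V+K_0$ for a measurable $V:\R^d\to\R_+$, some $\gamma_0\in(0,1)$ and $K_0\ge0$.
\item[\textbf{L2'}] For some $R>4K_0/(1-\sqrt{\gamma_0})^2$, the mass of $P(x,\cdot)\wedge P(y,\cdot)$ is bounded away from $0$ on $\{V(x)+V(y)\le R\}$.
\end{itemize}
Their consequences are recalled in \cite[Section 1.2.1]{FJ}; see also \cite{HM,MT}. There is a unique invariant law $\mu$, it satisfies $\mu(V)<\infty$, and for some $\chi_0<1$,
\begin{equation}\label{geo}
\sup_{|g|\le1+V}|P^ng(x)-\mu(g)|\le C\chi_0^n(1+V(x)).
\end{equation}
If $g^2=O(1+V)$, then $\hat g=\sum_{n\ge0}(P^ng-\mu(g))$ solves the Poisson equation, and $\sqrt N\la\mu_N-\mu,g\ra$ converges in distribution to $\mathcal N\big(0,\mu(\hat g^2)-\mu((P\hat g)^2)\big)$.

\begin{cor}[CLT for Markov chains]\label{markov}
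Let $(X_i)_{i\ge1}$ be a Markov chain with any initial law, whose kernel satisfies \textbf{L1} and \textbf{L2'}. If $|x|^q=O(1+V(x))$ for some $q>\ell$, then \eqref{purpose} converges in distribution to $\mathcal N\big(0,\mu(\hat f^2)-\mu((P\hat f)^2)\big)$.
\end{cor}
\begin{proof}
By dominated convergence we may take $X_1$ deterministic. Then \textbf{L1} gives $\sup_i\E V(X_i)<\infty$, hence \textbf{X1}. By \eqref{geo}, $\beta(n)=\sup_k\E\,d_{TV}(P^n(X_k,\cdot),\nu_{k+n})\le C\chi_0^n$ and $\|\bar\nu_N-\mu\|_{\ell/2}\le C/N$. We conclude with Theorem \ref{main} and the linear case.
\end{proof}

\subsection{Optimality and Weak Error}
\begin{teo}[Optimality]\label{sharp}
Let the $X_i$ be i.i.d.\ with the uniform law $\mu$ on $[0,1)^d$. For every choice of $d,\ell,\alpha,\gamma,s$, there are a functional $U$ and integers $N_n\to\infty$ with the following properties. The functional has a bounded derivative on the whole of $\mathcal P_\ell(\R^d)$, satisfies \textbf{RU3} and \textbf{RU7} there, and $U(\mu)=0$, $\dU(\mu,\cdot)=0$. Moreover
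$$\mathbb P\Big((-1)^nU(\mu_{N_n})\ge\tfrac15N_n^{-\theta}\Big)\longrightarrow1,\qquad(-1)^n\,\E U(\mu_{N_n})\ge\tfrac16N_n^{-\theta}.$$
Hence \eqref{purpose} has no limit in distribution if $\theta\le\frac12$, and it is not tight if $\theta<\frac12$.
\end{teo}

\begin{teo}[Weak error]\label{weak}
Assume that $U$ has a linear functional derivative at each probability measure on $[0,1)^d$, and that the inequality in \textbf{RU7} holds for all such measures. If $\theta<\frac{1+a}2$, there is $C<\infty$ such that, for all $N$ and all i.i.d.\ samples from any law $\mu$ on $[0,1)^d$,
$$|\E U(\mu_N)-U(\mu)|\le CN^{-\theta}.$$
\end{teo}

By Theorem \ref{sharp}, the thresholds and the rate in the following examples cannot be improved.

\begin{ex}[A rate in \textbf{RU3}]
Take $\alpha=s=0$, that is
$$\Big|\dU(m,x)-\dU(m',x)\Big|\le C(1+|x|^{\ell/2})\,W_\ell^\gamma(m,m').$$
Condition \eqref{theta} reads $\gamma>\frac{\ell d}{2(\ell+d)}$, while going through the total variation requires $\gamma>\frac\ell2$. For $\ell=d=1$ the threshold is $\frac14$ instead of $\frac12$. For $\ell=2$ it is $\frac d{d+2}$, whereas no $\gamma\le1$ satisfies $\gamma>\frac\ell2$.
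\end{ex}

\begin{ex}[From Jourdain--Tse to Dudley]
For $\gamma=0$ the condition is $\alpha+\frac sd>\frac12$. Its endpoints are the condition $\alpha>\frac12$ of \cite{JT,FJ} and the condition $s>\frac d2$ for the unit ball of $C^s([0,1]^d)$ to be a Donsker class.
\end{ex}

\begin{ex}[Lions derivative]
Let $\ell=2$, and suppose that $\partial_mU=\nabla_x\dU$ exists with
$$\sup_x|\partial_mU(m,x)-\partial_mU(m',x)|\le CW_2^\gamma(m,m'),\qquad0<\gamma\le1.$$
With the normalization $\dU(m,0)=0$, \textbf{RU7} holds for $\alpha=0$ and $s=1$. Condition \eqref{theta} becomes $\gamma>\frac{d-2}{d+2}$. For $\gamma=1$ and $d\ge9$, the weak error on the cube is $O(N^{-\frac12-\frac2d})$. The two methods of the introduction give $N^{-2/d}$ and $N^{-1/2}$.
\end{ex}

\section{Proof of the Results}
We first establish a decomposition which is common to Theorems \ref{main} and \ref{weak}. It uses dyadic partitions as in \cite{FG} and McShane's infimal convolution \cite{McShane}. The constant $C$ may change from line to line and never depends on $N$.

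\subsection{A Multiscale Decomposition}
Let $N\ge2$, let $K$ be a finite union of cubes of $\mathcal A$, and let $J$ be the least integer with $2^{Jd}\ge N$. The constants of this subsection do not depend on $K$. Set $\mathcal Q_{-1}=\{K\}$. For $j\ge0$, let $\mathcal Q_j$ be the partition of $K$ obtained by cutting each of its cubes into $2^{jd}$ equal cubes. We denote by $Q_j(x)$ the cell of $\mathcal Q_j$ containing $x$.

For $y,z\in K^N$ we write $y\sim_jz$ when $Q_j(y_i)=Q_j(z_i)$ for all $i$, and we set
$$m_y=\frac1N\sum_{i=1}^N\delta_{y_i},\qquad\rho(y,z)=\frac1N\sum_{i=1}^N\big(w(y_i)+w(z_i)\big)1_{\{y_i\ne z_i\}}.$$
Then $\rho$ is a metric. If $y\sim_jz$, we have $\|m_y-m_z\|_\ell\le C\rho(y,z)$ and $W_\ell^\ell(m_y,m_z)\le\frac1N\sum_i|y_i-z_i|^\ell\le C2^{-j\ell}\rho(y,z)$. Hence
\begin{equation}\label{Drho}
D(m_y,m_z)\le C2^{-j\gamma}\rho(y,z)^a\qquad\text{if }y\sim_jz.
\end{equation}
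Let $\mathcal H_j$ be the set of symmetric functions $g:K^N\to\R$ such that
$$|g(y)-g(z)|\le2^{-k\gamma}\rho(y,z)^a\qquad\text{whenever }-1\le k\le j\text{ and }y\sim_kz.$$

\begin{lemma}\label{infconv}
For $j\ge-1$, $g\in\mathcal H_j$ and $\lambda>0$, let
$$g^{j,\lambda}(y)=\inf_{z\sim_jy}\big\{g(z)+2^{-j\gamma}\lambda^{a-1}\rho(y,z)\big\}.$$
Then $g^{j,\lambda}$ is symmetric, $0\le g-g^{j,\lambda}\le2^{-j\gamma}\lambda^a$, and $|g^{j,\lambda}(y)-g^{j,\lambda}(z)|\le2^{-j\gamma}\lambda^{a-1}\rho(y,z)$ when $y\sim_jz$. If $j\ge0$, then moreover $g^{j,\lambda}\in\mathcal H_j$.
\end{lemma}
\begin{proof}
Symmetry is clear. The two inequalities follow from $u^a\le\lambda^a+\lambda^{a-1}u$ and from the triangle inequality for $\rho$.

For the last claim, let $y\sim_kz$ with $k\le j$, and let $y'\sim_jy$. Put $z_i'=y_i'$ if $y_i=z_i$, and $z_i'=z_i$ otherwise. Then $z'\sim_jz$, $z'\sim_ky'$ and $\rho(z,z')\le\rho(y,y')$. Since $w$ is constant on the cells of $\mathcal Q_j$, we also have $\rho(y',z')\le\rho(y,z)$. Therefore
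$$g^{j,\lambda}(z)\le g(z')+2^{-j\gamma}\lambda^{a-1}\rho(z,z')\le g(y')+2^{-j\gamma}\lambda^{a-1}\rho(y,y')+2^{-k\gamma}\rho(y,z)^a.$$
Take the infimum over $y'$, and then exchange $y$ and $z$.
\end{proof}

Iterated infima of this kind, started from a Borel function, are lower semianalytic and hence universally measurable \cite[Proposition 7.47]{BSh}. We only consider such functions.

For a probability measure $m$ on $K$, let $\E_m$ be the expectation under which $Y=(Y_1,\dots,Y_N)$ has law $m^{\otimes N}$. For $z\in K$ set
$$\Delta_mg(z)=\E_m\,g(z,Y_2,\dots,Y_N)-\E_m\,g(Y),\qquad u_m(z)=\frac{w(z)+m(w)}N.$$
The next lemma shows that the random fluctuation of the number of points in a cell reduces the effect of adding one more point to it.

\begin{lemma}\label{smooth}
Let $j\ge0$, $g\in\mathcal H_j$ and $0\le b\le\frac{1-a}2$. If $m(Q_j(z))>0$, then
$$\Big|\frac1{m(Q_j(z))}\int_{Q_j(z)}\Delta_mg\,dm\Big|\le Cu_m(z)^a\sum_{k=0}^j2^{-k\gamma}\big(Nm(Q_k(z))\big)^{-b}.$$
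\end{lemma}
\begin{proof}
Let $Y^k=(Z_k,Y_2,\dots,Y_N)$, where $Z_k$ is independent of $Y$ with law $m(\cdot\,|\,Q_k(z))$. The vector $Y^{-1}$ has the law of $Y$. So the quantity to be bounded is $\sum_{k=0}^jd_k$, with $d_k=\E g(Y^k)-\E g(Y^{k-1})$.

Fix $k$, and put $u=u_m(z)$ and $n=Nm(Q_k(z))$. We have $Y^k\sim_{k-1}Y^{k-1}$ and $\E\rho(Y^k,Y^{k-1})\le2u$. Jensen's inequality gives $|d_k|\le C2^{-k\gamma}u^a$.

For a second bound, write $g=g^{k-1,\lambda}+e$. By Lemma \ref{infconv}, the first function contributes at most $C2^{-k\gamma}\lambda^{a-1}u$ to $|d_k|$. Since $e$ is symmetric, for $i\in\{k-1,k\}$,
$$|\E e(Y^i)-\E_me(Y)|=\Big|\E_m\Big[e(Y)\Big(\frac{m_Y(Q_i(z))}{m(Q_i(z))}-1\Big)\Big]\Big|\le\frac{\|e\|_\infty}{\sqrt n}\le\frac{C2^{-k\gamma}\lambda^a}{\sqrt n}.$$
The choice $\lambda=u\sqrt n$ gives $|d_k|\le C2^{-k\gamma}u^an^{(a-1)/2}$. We conclude with $\min(1,n^{(a-1)/2})\le n^{-b}$.
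\end{proof}

For $j\ge0$, let $\Psi_j$ be the family of the functions $\sqrt w\,1_Q\,\pi_Q$. Here $Q\in\mathcal Q_j$, and $\pi_Q$ is a monomial of degree at most $k_s$ in the affine coordinates which map $Q$ onto $[0,1)^d$. Note that $\sum_{\psi\in\Psi_j}|\psi|\le C\sqrt w$. For a function $G(y,x)$ on $K^N\times K$, we write $\Delta_mG(z,x)$ for the value at $z$ of $\Delta_m$ applied to $G(\cdot,x)$.

\begin{prop}\label{split}
Let $F:K^N\times K\to\R$ be Borel and symmetric in its first variable, with
\begin{equation}\label{HF}
\|F(y,\cdot)\|_{(s)}<\infty,\qquad\|F(y,\cdot)-F(y',\cdot)\|_{(s)}\le CD(m_y,m_{y'}),
\end{equation}
the norms being taken on $K$. Let $\lambda_0,\dots,\lambda_J>0$ and $0\le b\le\frac{1-a}2$. Then $F=G+H$, where $G$ is symmetric in its first variable and
\begin{equation}\label{H}
H(y,x)=\sum_{j=0}^J\sum_{\psi\in\Psi_j}e_\psi(y)\psi(x),\qquad|e_\psi|\le C2^{-j(s+\gamma)}\lambda_j^a\ \text{ for }\psi\in\Psi_j.
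\end{equation}
Moreover, for all $m$, $x$ and $z$ with $m(Q_J(z))>0$, and with $u=u_m(z)$,
\begin{equation}\label{G}
\begin{split}
\frac{|\Delta_mG(z,x)|}{C\sqrt{w(x)}}\le{}&2^{-J(s+\gamma)}u^a+\sum_{j=0}^J2^{-j(s+\gamma)}\min(u^a,\lambda_j^{a-1}u)\\
&+u^a\sum_{0\le k\le j\le J}2^{-js-k\gamma}\big(Nm(Q_k(z))\big)^{-b}.
\end{split}
\end{equation}
\end{prop}
\begin{proof}
On each cell of $\mathcal Q_j$, let $T_jh$ be the Taylor polynomial of $h$ of degree $k_s$ at the centre of the cell. Let $T_{-1}h=0$. Then $|h-T_jh|\le C2^{-js}\|h\|_{(s)}\sqrt w$. Since all norms on polynomials of degree at most $k_s$ are equivalent,
$$T_jh-T_{j-1}h=2^{-js}\sum_{\psi\in\Psi_j}c_\psi(h)\psi,$$
where the $c_\psi$ are linear and $|c_\psi(h)|\le C\|h\|_{(s)}$. We apply this to $h=F(y,\cdot)$. By \eqref{HF} and \eqref{Drho}, after dividing $F$ by a constant,
$$F(y,x)=\sum_{j=0}^J2^{-js}\sum_{\psi\in\Psi_j}g_\psi(y)\psi(x)+2^{-Js}\sqrt{w(x)}\,g_x(y),$$
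where all the functions $g_\psi$ and $g_x$ belong to $\mathcal H_J$. Define $G$ by replacing each $g_\psi$, $\psi\in\Psi_j$, with $g_\psi^{j,\lambda_j}$, and by keeping the last term. Lemma \ref{infconv} gives \eqref{H}.

By the same lemma, the oscillation of $\Delta_mg_\psi^{j,\lambda_j}$ on $Q_j(z)$ is at most $C2^{-j\gamma}\min(u^a,\lambda_j^{a-1}u)$. Since $g_\psi^{j,\lambda_j}\in\mathcal H_j$, Lemma \ref{smooth} bounds its average on this cell. Likewise, the oscillation of $\Delta_mg_x$ on $Q_J(z)$ is at most $C2^{-J\gamma}u^a$, and Lemma \ref{smooth} with $j=J$ bounds its average. Summing these estimates gives \eqref{G}.
\end{proof}

By symmetry, $\E_m\la m_Y,G(Y,\cdot)\ra=\E_mG(Y,Y_1)$. Consequently
\begin{equation}\label{biasid}
\E_m\la m_Y-m,F(Y,\cdot)\ra=\int\Delta_mG(z,z)\,m(dz)+\E_m\la m_Y-m,H(Y,\cdot)\ra.
\end{equation}

\subsection{Linearization}
\begin{proof}[Proof of Theorem \ref{main}]
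Subtracting an affine functional, we assume that $U(\mu)=0$ and $\dU(\mu,\cdot)=0$. By \textbf{RU7}, $\|\dU(m,\cdot)\|_{(s)}$ is then bounded on $B(\mu,r)$. We have to show that $\sqrt NU(\mu_N)\to0$ in probability. We call \emph{negligible} a quantity which is $O(N^{-k})$ for all $k$, uniformly in the other indices.

\medskip\noindent\textbf{FIRST STEP}\quad We truncate the sample. Choose $c\in(0,1)$ with $(1-c)q>\ell$, and set
$$b=\min\Big(\frac{s+\gamma}d,\frac{1-a}2\Big),\qquad\kappa=a+b-\frac12,\qquad\epsilon=\frac{ac\kappa}4,\qquad L=\lceil N^{\epsilon/2}\rceil.$$
Then $b<\frac12$ and $\kappa=\min(\theta-\frac12,\frac a2)>0$, so that $0<\epsilon<c$.

Let $K=\{w\le N^{1-c}\}$, which is a union of $O(\log N)$ cubes of $\mathcal A$. We replace $X_i$ by $X_i1_{\{X_i\in K\}}$ and keep the same notation. By \textbf{X1}, this changes $\mu_N$ with probability $O(N^{1-(1-c)q/\ell})=o(1)$. It changes each $\nu_i$ by $O(N^{-(1-c)(q/\ell-1/2)})=O(N^{-1/2})$ in the norm $\|\cdot\|_{\ell/2}$. So \textbf{X1--3} still hold, uniformly in $N$.

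Separating the pairs of indices at distance less than $L$ from the others, we get for every bounded $g$ on $K$
\begin{equation}\label{var}
\E\la\mu_N-\bar\nu_N,g\ra^2\le\frac{2L}N\bar\nu_N(g^2)+2\beta(L)\sup_K|g|^2.
\end{equation}
If $|g|\le Cw$, the right-hand side is $O(LN^{-c})=o(1)$. Also, $W_\ell(\bar\nu_N,\mu)\to0$ by \textbf{X1} and \textbf{X3}. Convergence for $W_\ell$ amounts to the convergence of the integrals of $\phi_0=|\cdot|^\ell$ and of a suitable sequence $(\phi_i)_{i\ge1}$ of bounded Lipschitz functions. We deduce that
\begin{equation}\label{lln}
W_\ell(\mu_N,\mu)\to0\ \text{ in probability},\qquad\E\,\mu_N(w)^2\le C.
\end{equation}

\medskip\noindent\textbf{SECOND STEP}\quad Let $F$ satisfy \eqref{HF}. We apply Proposition \ref{split} with $\lambda_j=N^{-c\kappa/2}2^{-jd}$. Since $s+\gamma\ge db$, we obtain $|e_\psi|\le CN^{-\epsilon}2^{-jd(\frac12+\kappa)}$ for $\psi\in\Psi_j$. Hence, for every signed measure $\tau$ on $K$,
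\begin{equation}\label{H2}
|H(y,\cdot)|\le CN^{-\epsilon}\sqrt w,\qquad|\la\tau,H(y,\cdot)\ra|\le CN^{-\epsilon}S(\tau),
\end{equation}
where $S(\tau)=\sum_{j=0}^J2^{-jd(\frac12+\kappa)}\sum_{\psi\in\Psi_j}|\la\tau,\psi\ra|$. We have $\#\Psi_j\le C2^{jd}\log N$ and $\sum_{\psi\in\Psi_j}\psi^2\le Cw$. The Cauchy--Schwarz inequality, together with \eqref{var} and \textbf{X2} for the second bound, gives
\begin{equation}\label{S}
\E_mS(m_Y-m)\le C\sqrt{\frac{m(w)\log N}N},\qquad\E S(\mu_N-\bar\nu_N)\le C\sqrt{\frac{L\log N}N}.
\end{equation}

To estimate $G$, we introduce
\begin{equation}\label{Omega}
\Omega_m(z)=w(z)+m(w)+\sum_{k=0}^J\frac1{2^{kd}m(Q_k(z))},\qquad\text{so that}\quad m(\Omega_m)\le2m(w)+C\log^2N.
\end{equation}
The three kinds of terms in \eqref{G} are bounded by means of
\begin{align*}
2^{-J(s+\gamma)}&\le N^{-b}\le u^b,\\
2^{-j(s+\gamma)}\min(u^a,\lambda_j^{a-1}u)&\le2^{-jdb}u^a(u/\lambda_j)^b\le N^{c\kappa/2}u^{a+b},\\
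2^{-js-k\gamma}\big(Nm(Q_k(z))\big)^{-b}&\le\big(2^{kd}Nm(Q_k(z))\big)^{-b}\le(\Omega_m(z)/N)^b.
\end{align*}
Since $u\le\Omega_m(z)/N$, the right-hand side of \eqref{G} is at most $CN^{c\kappa/2}(\log^2N)\,u^a(\Omega_m(z)/N)^b$. We also have $u\le2N^{-c}$, so that $u^a=u^\kappa u^{\frac12-b}\le CN^{-c\kappa}(\Omega_m(z)/N)^{\frac12-b}$. Therefore
\begin{equation}\label{G2}
|\Delta_mG(z,x)|\le CN^{-\frac12-\epsilon}\sqrt{w(x)\,\Omega_m(z)}.
\end{equation}
Inserting \eqref{H2}--\eqref{G2} in \eqref{biasid}, we obtain for every probability measure $m$ on $K$
\begin{equation}\label{bias}
|\E_m\la m_Y-m,F(Y,\cdot)\ra|\le C\,m(w)\,N^{-\frac12-\epsilon}\log N.
\end{equation}

\medskip\noindent\textbf{THIRD STEP}\quad We express $U(\mu_N)$ through a derivative averaged over a resampling of the data. For a large enough integer $n_0$, the function
$$\chi(m)=\Big(1-n_0\max_{0\le i\le n_0}|\la m-\mu,\phi_i\ra|\Big)_+$$
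vanishes outside $B(\mu,r)$. Otherwise a sequence outside this ball would converge to $\mu$. Moreover
$$|\chi(m)-\chi(m')|\le C\min\big(1,\|m-m'\|_\ell,W_\ell(m,m')\big)\le CD(m,m').$$
For the bound by $W_\ell$, we may suppose that $m\in B(\mu,r)$ and $W_\ell(m,m')\le1$, and then use $|m(\phi_0)^{1/\ell}-m'(\phi_0)^{1/\ell}|\le W_\ell(m,m')$.

For $\nu\in B(\mu,r)$ and $x\in\R^d$, set
$$F_\nu(y,x)=\chi(m_y)\int_0^1\dU\big(\nu+t(m_y-\nu),x\big)dt,$$
with the value $0$ when $\chi(m_y)=0$. Mixing two measures with $\nu$ in the same proportion does not increase $D$. So, on the set $\{m_y\in B(\mu,r)\}$, the integral is bounded in $\|\cdot\|_{(s)}$ and satisfies \eqref{HF}. If $m_{y'}$ is outside the ball, then $\|F_\nu(y,\cdot)\|_{(s)}\le C\chi(m_y)\le CD(m_y,m_{y'})$. Thus $F_\nu$ satisfies \eqref{HF} on $K^N$, uniformly in $\nu$.

By \eqref{ftc}, $\chi(m_y)(U(m_y)-U(\nu))=\la m_y-\nu,F_\nu(y,\cdot)\ra$. Subtracting this identity from the same one for $\mu$ yields
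$$\chi(m_y)U(\nu)=\la\nu-\mu,F_\mu(y,\cdot)\ra+\la m_y-\nu,F_\mu(y,\cdot)-F_\nu(y,\cdot)\ra.$$
From now on $G+H$ is the decomposition of $F=F_\mu$. We write $\tilde F(m,x)=\E_mF(Y,x)$, and we define $\tilde G$, $\tilde H$ and $\tilde\chi(m)=\E_m\chi(m_Y)$ in the same way. Take $\nu=\mu_N$ above and integrate in $y$ against $\mu_N^{\otimes N}$. By \eqref{bias}, on the event $\{\mu_N\in B(\mu,r)\}$,
\begin{equation}\label{dec}
\begin{split}
\tilde\chi(\mu_N)U(\mu_N)={}&\la\bar\nu_N-\mu,\tilde F(\mu_N,\cdot)\ra+\la\mu_N-\bar\nu_N,\tilde H(\mu_N,\cdot)\ra\\
&+\la\mu_N-\bar\nu_N,\tilde G(\mu_N,\cdot)\ra+O(N^{-\frac12-\epsilon}\log N).
\end{split}
\end{equation}

By \textbf{RU3}, there is a bounded, concave and nondecreasing $\omega$, with $\omega(0+)=0$, such that $\omega(W_\ell(m_y,\mu))$ dominates $1-\chi(m_y)$ and $|F(y,x)|/\sqrt{w(x)}$ for all $x\in\R^d$. Coupling each $Y_i$ optimally with a vector of law $\mu$ gives $\E_mW_\ell(m_Y,\mu)\le W_\ell(m,\mu)+t_N$. Here $t_N\to0$ is the mean $W_\ell$ distance between $\mu$ and the empirical measure of $N$ i.i.d.\ vectors of law $\mu$. Put $\omega_N(m)=\omega(W_\ell(m,\mu)+t_N)+N^{-\epsilon}$. By Jensen's inequality and \eqref{H2},
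\begin{equation}\label{small}
1-\tilde\chi(m)\le\omega_N(m),\qquad|\tilde F(m,\cdot)|\le\omega_N(m)\sqrt w\ \text{ on }\R^d,\qquad|\tilde G(m,\cdot)|\le C\omega_N(m)\sqrt w\ \text{ on }K.
\end{equation}
With \eqref{lln} and \textbf{X3}, this shows that $\tilde\chi(\mu_N)\to1$ and that the first term on the right of \eqref{dec} is $o(N^{-1/2})$, both in probability. The second term is $o(N^{-1/2})$ in $L^1$ by \eqref{H2} and \eqref{S}. It remains to prove that
$$\Sigma_N:=N\la\mu_N-\bar\nu_N,\tilde G(\mu_N,\cdot)\ra=o(\sqrt N)\quad\text{in }L^2.$$

\medskip\noindent\textbf{FOURTH STEP}\quad We show that $\tilde G$ is stable under the deletion of a few observations. For $I\subset\{1,\dots,N\}$, let $\mu^I$ be the empirical measure of $(X_i)_{i\notin I}$. Let $N\ge12L$, and let $I\subset I'$ with $\#I'\le6L$. We claim that
\begin{equation}\label{stab}
|\tilde G(\mu^I,x)-\tilde G(\mu^{I'},x)|\le C\Gamma_N\sqrt{w(x)}\sum_{i\in I'\setminus I}\sqrt{\Omega_{\mu_N}(X_i)},\qquad\Gamma_N=\sqrt L\,N^{-\frac12-\epsilon}.
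\end{equation}
For $t\in[0,1]$, let $m_t=M_t^{-1}\big(\sum_{i\notin I'}\delta_{X_i}+t\sum_{i\in I'\setminus I}\delta_{X_i}\big)$, where $M_t\in[\frac N2,N]$ normalizes the mass. Then $\frac d{dt}m_t=M_t^{-1}\sum_{i\in I'\setminus I}(\delta_{X_i}-m_t)$. By the symmetry of $G$,
$$\frac d{dt}\tilde G(m_t,x)=\frac N{M_t}\sum_{i\in I'\setminus I}\Delta_{m_t}G(X_i,x).$$
Let $Q$ be a cell containing $X_i$, with $i\notin I$. If $n\ge1$ is the number of indices $k\notin I$ with $X_k\in Q$, then $N\mu_N(Q)\le n+6L\le7Ln$. Hence $m_t(Q)\ge tn/N\ge t\mu_N(Q)/(7L)$. Since also $m_t(w)\le2\mu_N(w)$, we get $\Omega_{m_t}(X_i)\le7Lt^{-1}\Omega_{\mu_N}(X_i)$. Now \eqref{stab} follows from \eqref{G2} and $\int_0^1t^{-1/2}dt=2$.

\medskip\noindent\textbf{FIFTH STEP}\quad We conclude with a block version of the double centering argument of \cite[Lemma 2]{CSA}. Cut $\{1,\dots,N\}$ into consecutive blocks $I_p$ of length $L$, the last one being possibly shorter. Let $I_p^+$ be the union of $I_p$ and the adjacent blocks, and set
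$$\tau_p=\sum_{i\in I_p}(\delta_{X_i}-\nu_i),\qquad\zeta_p=\la\tau_p,\tilde G(\mu^{I_p^+},\cdot)\ra,\qquad\zeta_p^{p'}=\la\tau_p,\tilde G(\mu^{I_p^+\cup I_{p'}^+},\cdot)\ra\quad\text{for }|p-p'|\ge3.$$
Let $\xi_p=\sum_{i\in I_p^+}\sqrt{\Omega_{\mu_N}(X_i)}$. Since $\nu_i(\sqrt w)\le C$, we have $\la|\tau_p|,\sqrt w\ra\le C\xi_p$. So \eqref{stab} gives
\begin{equation}\label{zeta}
\Big|\Sigma_N-\sum_p\zeta_p\Big|\le C\Gamma_N\sum_p\xi_p^2,\qquad|\zeta_p-\zeta_p^{p'}|\le C\Gamma_N\xi_p\xi_{p'}.
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_p\xi_p^2\le9LN\mu_N(\Omega_{\mu_N})$. With \eqref{Omega} and \eqref{lln},
\begin{equation}\label{xi}
\E\Big(\Gamma_N\sum_p\xi_p^2\Big)^2\le CL^3N^{1-2\epsilon}\log^4N=o(N).
\end{equation}
It is therefore enough to show that $\E(\sum_p\zeta_p)^2=o(N)$.

The joint law of $(X_i)_{i\in I_p}$ and $(X_i)_{i\notin I_p^+}$ is within $3\beta(L)$, in total variation, of the product of its marginals. Indeed, making the past, the block and the future independent costs $2\beta(L)$, and restoring the joint law of the past and the future costs $\beta(L)$. Next, for a deterministic $g$ with $|g|\le\sqrt w$, Davydov's inequality \cite{Davydov} reads
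$$|\mathrm{Cov}(g(X_i),g(X_k))|\le C\beta(|i-k|)^{1-\ell/q}\,\|g(X_i)\|_{L^{2q/\ell}}\|g(X_k)\|_{L^{2q/\ell}},\qquad i\neq k,$$
so that $\E\la\tau_p,g\ra^2\le CL$ by \textbf{X1} and \textbf{X2}. Now let $g$ and $\Lambda$ be random but determined by $(X_i)_{i\notin I_p^+}$, with $|g|\le\Lambda\sqrt w$ and $\Lambda\le CN^2$. The two facts above imply that, up to negligible terms,
\begin{equation}\label{decouple}
\E\la\tau_p,g\ra=0,\qquad\E\la\tau_p,g\ra^2\le CL\,\E\Lambda^2.
\end{equation}

\underline{Close blocks}\quad We have $W_\ell^\ell(\mu^{I_p^+},\mu_N)\le\frac{3L}N\,\mathrm{diam}(K)^\ell\le CLN^{-c}$. By \eqref{lln}, $\max_p\E\,\omega_N(\mu^{I_p^+})^2\to0$. Thus \eqref{small} and \eqref{decouple} give $\max_p\E\zeta_p^2=o(L)$. The pairs with $|p-p'|\le2$ contribute at most $5\sum_p\E\zeta_p^2=o(N)$.

\underline{Distant blocks}\quad For $|p-p'|\ge3$ we write
$$\zeta_p\zeta_{p'}=(\zeta_p-\zeta_p^{p'})(\zeta_{p'}-\zeta_{p'}^p)+(\zeta_p-\zeta_p^{p'})\zeta_{p'}^p+\zeta_p^{p'}\zeta_{p'}.$$
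The variable $\zeta_{p'}^p$ is determined by $(X_i)_{i\notin I_p^+}$ and is bounded by $CL\sqrt N$. So the second term has the form $\la\tau_p,g\ra$ considered in \eqref{decouple}, and its expectation is negligible. The same holds for the third term, with $p'$ in place of $p$. By \eqref{zeta}, the first term is at most $C\Gamma_N^2\xi_p^2\xi_{p'}^2$ in absolute value. The sum of these bounds has expectation $o(N)$ by \eqref{xi}, which completes the proof.
\end{proof}

\subsection{Weak Error}
\begin{proof}[Proof of Theorem \ref{weak}]
Take $K=[0,1)^d$, so that $w=1$ and $u_\mu=2/N$. The function
$$F(y,x)=\int_0^1\Big(\dU\big(\mu+t(m_y-\mu),x\big)-\dU(\mu,x)\Big)dt$$
is bounded and satisfies \eqref{HF}, uniformly in $\mu$. By \eqref{ftc}, $\E U(\mu_N)-U(\mu)=\E_\mu\la m_Y-\mu,F(Y,\cdot)\ra$. This settles the case $N=1$. For $N\ge2$ we apply Proposition \ref{split} with $b=\frac{1-a}2$ and $\lambda_j=(N2^{jd})^{-1/2}$, and we set
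$$v_j=N^{-\frac{1+a}2}\,2^{j(db-s-\gamma)}.$$
The hypothesis $\theta<\frac{1+a}2$ means that $db>s+\gamma$. Hence $\sum_{j\le J}v_j\le Cv_J\le CN^{-\theta}$.

We now bound the terms of \eqref{biasid}. The level $j$ of $H$ contributes at most $C2^{-j(s+\gamma)}\lambda_j^a(2^{jd}/N)^{1/2}=Cv_j$. In \eqref{G}, the first term is $O(N^{-\theta})$, and $2^{-j(s+\gamma)}\lambda_j^{a-1}u=2v_j$. Finally, Jensen's inequality gives $\int\mu(Q_k(z))^{-b}\mu(dz)\le2^{kdb}$. Since $db>\gamma$, the last sum in \eqref{G} contributes, for each $j$, at most
$$CN^{-a-b}\,2^{-js}\sum_{k=0}^j2^{k(db-\gamma)}\le Cv_j.$$
Summing over $j$ proves the theorem.
\end{proof}

\subsection{Optimality}
\begin{proof}[Proof of Theorem \ref{sharp}]
The functional will be a smoothed count of empty cells. Cut-offs ensure that only one scale is active at any given measure.

\medskip\noindent\textbf{FIRST STEP}\quad Let $\phi\ge0$ be smooth with compact support in $(0,1)^d$, such that $\int\phi=1$ and $\phi^{1/\ell}$ is Lipschitz. The usual exponential bump function will do. Let $\Phi,\Theta:\R\to[0,1]$ be smooth, with
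$$\Phi(0)=1,\qquad\Phi=0\text{ on }[\tfrac14,\infty),\qquad\Theta=0\text{ on }(-\infty,\tfrac12],\qquad\Theta=1\text{ on }[\tfrac34,\infty).$$
The integers $N_n$ will be powers of $2^d$. Let $\mathcal C_n$ be the partition of $[0,1)^d$ into $N_n$ equal cubes. For $Q\in\mathcal C_n$ with lower corner $x_Q$, let $\phi_Q(x)=\phi(N_n^{1/d}(x-x_Q))$ and $h_Q(m)=N_n\la m,\phi_Q\ra$. Then $h_Q(\mu)=1$. We define
$$U_n=N_n^{-1-\theta}\sum_{Q\in\mathcal C_n}\Phi(h_Q),\qquad\chi_n=\prod_{k<n}\prod_{Q\in\mathcal C_k}\Theta(h_Q),\qquad U=\sum_{n\ge1}(-1)^n\chi_nU_n.$$

\medskip\noindent\textbf{SECOND STEP}\quad We check the regularity of $U$. Write $M=N_n$. For $Q\in\mathcal C_n$ we have $|h_Q(m)-h_Q(m')|\le CM\|m-m'\|_\ell$. By Minkowski's inequality,
$$|h_Q(m)^{1/\ell}-h_Q(m')^{1/\ell}|\le CM^{\frac1\ell+\frac1d}\,W_\ell(m,m').$$
The functions $\Phi'$ and $v\mapsto\Phi'(v^\ell)$ are bounded and Lipschitz on $\R_+$. Hence
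$$|\Phi'(h_Q(m))-\Phi'(h_Q(m'))|\le C\min\big(1,M\|m-m'\|_\ell,M^{\frac1\ell+\frac1d}W_\ell(m,m')\big)\le CM^{\theta-\frac sd}D(m,m').$$
We have $\frac{\delta U_n}{\delta m}(m,\cdot)=M^{-\theta}\sum_Q\Phi'(h_Q(m))\phi_Q$. Since the supports are disjoint, $\|\sum_Qc_Q\phi_Q\|_{(s)}\le CM^{s/d}\max_Q|c_Q|$. So, with a constant $C_*$ independent of $n$,
$$\Big\|\frac{\delta U_n}{\delta m}(m,\cdot)-\frac{\delta U_n}{\delta m}(m',\cdot)\Big\|_{(s)}\le C_*D(m,m'),\qquad\Big\|\frac{\delta U_n}{\delta m}(m,\cdot)\Big\|_{(s)}\le CM^{-a}.$$
Moreover $0\le U_n\le M^{-\theta}$, and $\frac{\delta U_n}{\delta m}(m,\cdot)$ is bounded by $CM^{-\theta}$ with Lipschitz constant at most $CM^{\frac1d-\theta}$. By \eqref{ftc},
$$|U_n(m)-U_n(m')|\le CM^{-\theta}\min\big(1,\|m-m'\|_\ell,M^{\frac1d}W_\ell(m,m')\big)\le CM^{-a}D(m,m').$$

The functional $\chi_n$ is a function with bounded derivatives of finitely many integrals of smooth compactly supported functions. Hence $\chi_n$, and $\frac{\delta\chi_n}{\delta m}$ in the norm $\|\cdot\|_{(s)}$, are bounded by some $C_n\ge1$ and have increments bounded by $C_nD$. The constant $C_n$ depends only on $N_1,\dots,N_{n-1}$. By the product rule, the derivative of $\chi_nU_n$ has norm at most $CC_nN_n^{-a}$ and increments at most $(C_*+CC_nN_n^{-a})D$.

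We choose the $N_n$ inductively, so large that $CC_nN_n^{-a}\le2^{-n}$. The series defining $U$ can then be differentiated term by term. The derivative is bounded, and it is a uniform limit of maps which are continuous from $W_\ell$ to the supremum norm. This gives \textbf{RU3}.

If $\chi_nU_n$ or its derivative is nonzero at $m$, then $h_Q(m)\le\frac14$ for some $Q\in\mathcal C_n$. In that case, for every $n'>n$, $\chi_{n'}$ and its derivative vanish at $m$. So at most one index is active at each $m$. It follows that $|U|\le1$, and that \textbf{RU7} holds with the constant $2(C_*+1)$. No index is active at $\mu$, hence $U(\mu)=0$ and $\dU(\mu,\cdot)=0$.

\medskip\noindent\textbf{THIRD STEP}\quad Consider a sample of size $M=N_n$. The proportion of empty cubes in $\mathcal C_n$ has mean $(1-\frac1M)^M\ge\frac14$, and moving one point changes it by at most $\frac1M$. By the bounded differences inequality, it is smaller than $\frac15$ with probability at most $e^{-M/200}$. By Hoeffding's inequality, $\mathbb P(\chi_n(\mu_M)\ne1)\le C_n'e^{-M/C_n'}$, where $C_n'$ depends only on $N_1,\dots,N_{n-1}$.

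In the inductive choice of $N_n$, we also require that the sum of these two bounds be at most $N_n^{-\theta}/100$. Outside the two events, the active index is $n$, and $(-1)^nU(\mu_M)=U_n(\mu_M)\ge\frac15M^{-\theta}$. Since $|U|\le1$, both assertions follow.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BSh} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
\bibitem{BS} D.~D. Boos and R.~J. Serfling. A note on differentials and the CLT and LIL for statistical functions, with application to $M$-estimates. \emph{Ann. Statist.} 8, 1980.
\bibitem{CST} J.-F. Chassagneux, L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. \emph{Ann. Appl. Probab.} 32, 2022.
\bibitem{CSA} Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825, 2022.
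\bibitem{Davydov} Yu.~A. Davydov. Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13, 1968.
\bibitem{Dudley} R.~M. Dudley. Nonlinear functionals of empirical measures and the bootstrap. In \emph{Probability in Banach Spaces 7}, Birkh\"auser, 1990.
\bibitem{FJ} R. Flenghi and B. Jourdain. Central limit theorem over non-linear functionals of empirical measures: beyond the iid setting. arXiv:2204.06482, 2022.
\bibitem{FG} N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{HM} M. Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem{JT} B. Jourdain and A. Tse. Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting diffusions. \emph{Electron. J. Probab.} 26, 2021. arXiv:2002.01458.
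\bibitem{Kloeckner} B. Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. arXiv:1802.04038, 2018.
\bibitem{Kono} H. Kono. Central limit theorems for optimal transport functionals. arXiv:2610.27857, 2026.
\bibitem{McShane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.} 40, 1934.
\bibitem{MT} S. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Second edition, Cambridge University Press, 2009.
\bibitem{vM} R. von Mises. On the asymptotic distribution of differentiable statistical functions. \emph{Ann. Math. Statist.} 18, 1947.
\end{thebibliography}
\end{document}
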